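\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ov}{\overline}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\tk}{\tilde k}

\begin{document}
\title{Radar Pulses Without Gaps Are Determined by Their Ambiguity Function, and Recovery With Gaps Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a radar waveform from its phaseless ambiguity function (AF) is a phase retrieval problem that dates from the 1960s. For time- and band-limited signals, uniqueness is known for almost all sequences in discrete models and for special families in continuous time. This leaves undecided most of the structured pulses that radars transmit. We prove uniqueness, up to trivial ambiguities and among all finite-energy signals, for \emph{every} pulse whose support is an interval and which is smooth and not flat at its two endpoints. Away from the endpoints, the pulse need only be square integrable. The result covers all piecewise analytic pulses without gaps and holds in every fractional Fourier domain. For a pulse of duration $T$, the delays beyond any $\tau_0<T/2$ suffice, and this threshold is sharp. Gaps also govern the computational cost. Every code with $N$ nonzero chips is recovered in $\mathcal O(N^2)$ arithmetic operations. If zero chips are allowed, then deciding whether a prescribed AF is realizable, and recovering a code from a realizable AF, are both NP-hard.
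\end{abstract}

\section{Introduction}
Since Woodward \cite{woodward}, radar waveforms have been compared through their \emph{ambiguity function} (AF), the power at the output of a matched filter as a function of delay and Doppler mismatch. Waveform design reverses this map: the AF is prescribed and the signal is sought \cite{wilcox}. Because the AF carries no phase, this is a phase retrieval (PR) problem. Bueckner \cite{bueckner} asked which signals share an AF, a question now called the \emph{radar ambiguity problem}.

In continuous time, the answers concern particular families. De Buda \cite{debuda} studied polynomial multiples of a Gaussian. Jaming \cite{jaming99} applied the zero-flipping description of Fourier PR \cite{walther} to each delay cut and obtained partial answers for some classes of time-limited signals. Bonami, Garrig\'os, and Jaming \cite{bgj}, building on \cite{gjp}, proved uniqueness for generic Hermite signals and for generic trains of rectangular pulses with duty cycle at most $1/3$. These works also contain many pulse trains for which uniqueness fails.

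In discrete time, Pinilla, Mishra, Sadler, and Arguello \cite{pinilla24} state uniqueness for almost all band- or time-limited vectors and propose a non-convex solver. Generic uniqueness is also known for the related problems of frequency-resolved optical gating \cite{frog} and blind short-time Fourier PR \cite{blind}. The WaveMax program of Pinilla, Mishra, and Sadler \cite{wavemax} is a convex relaxation based on the fractional Fourier transform (FrFT). Its recent counterpart for the conventional AF \cite{pinilla26} is exact when a dual certificate exists.

Two questions behind this line of work remain. First, is a \emph{given} pulse determined by its AF? A theorem about almost all vectors does not apply to a chirp or a phase code, because constant-envelope signals form a null set. Second, can a tractable method, convex or otherwise, recover every time- or band-limited waveform?

We show that both answers depend on whether the waveform has gaps. Our main result, Theorem~\ref{thm:main}, gives uniqueness for every gap-free pulse in continuous time. It requires no genericity, and it assumes nothing about the competing signal except finite energy. It applies to linear and nonlinear frequency modulation (LFM/NLFM), to phase and frequency codes, and to their tapered and band-limited counterparts. For coded pulses, Proposition~\ref{prop:alg} gives an exact algorithm when no chip vanishes. Theorem~\ref{thm:hard} shows that the problem is NP-hard when chips may vanish.

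Several ingredients have antecedents. The idea of working inward from the largest lag appears in the discrete arguments of \cite{gjp,frog,blind,pinilla24}. Our expansion at the edge of the pulse is an analytic analogue of the comparison of leading coefficients in \cite[Section~2.3]{bgj}, and we use zero flipping as in \cite{jaming99}. The main new steps are to obtain regularity of the competing signal from the motion of the flipped zeros, and to resolve the degenerate delays that generic arguments discard. We do not use any guarantee from \cite{pinilla24,wavemax,pinilla26}.

Section~\ref{sec:des} describes the delay cuts of the AF. Section~\ref{sec:problem} states the uniqueness results, and Section~\ref{sec:alg} treats recovery and its complexity. Section~\ref{sec:ex} gives examples and Section~\ref{sec:sum} concludes. The longer proofs are in the appendices.

We write $\ii=\sqrt{-1}$ and $\hat u(z)=\int u(t)e^{\ii zt}dt$. A bar denotes conjugation, $*$ denotes convolution, and $\supp$ is the closed essential support. A function on an interval is extended by zero, and identities between measurable functions hold almost everywhere. The space $H^1$ consists of the $L^2$ functions with derivative in $L^2$. Test functions are complex valued. A tilde marks quantities belonging to the competing signal, and $C$ denotes a positive constant that may change from line to line.

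\section{Desiderata for the Delay Cuts of the AF}
\label{sec:des}
The AF of $x\in L^2(\R)$ is
\begin{equation}
A_x(\tau,\nu)=\left|\int_\R x(t)\ov{x(t-\tau)}e^{-2\pi\ii\nu t}dt\right|^2 .
\end{equation}
For $f,g\in L^2(0,L)$ and $0<a<L$, define the lag product
\begin{equation}
h_a(t)=f(t)\ov{g(a-t)},\qquad 0<t<a .
\end{equation}
Suppose that $x$ vanishes outside $[0,T]$, and read it from its two ends by setting $f(t)=x(t)$ and $g(t)=x(T-t)$. Then
\begin{equation}\label{eq:cut}
A_x(T-a,\nu)=|\hat h_a(2\pi\nu)|^2 .
\end{equation}
Thus the cut at delay $T-a$ involves only the first and last $a$ seconds of the pulse. It is convenient to treat $f$ and $g$ as unrelated functions.

\begin{definition}
Two pairs $(f,g)$ and $(\tf,\tg)$ are \emph{partners} if the Fourier transforms of $h_a$ and $\tilde h_a$ have the same modulus on $\R$ for every $a\in(0,L)$. They are \emph{equivalent} if, possibly after exchanging $\tf$ and $\tg$,
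\begin{equation}
\tf=c_1e^{\ii\beta t}f,\qquad \tg=c_2e^{-\ii\beta t}g,\qquad \beta\in\R,\quad |c_1c_2|=1 .
\end{equation}
\end{definition}
Equivalent pairs are partners. When $h_{s+r}\in L^2$ and $0<r\le s$, its autocorrelation at lag $s-r$ is $rK(r,s)$, where
\begin{equation}\label{eq:K}
K(r,s)=\int_{-1}^1\ov{f(r+r\zeta)g(r-r\zeta)}\,f(s+r\zeta)g(s-r\zeta)\,d\zeta .
\end{equation}
By Plancherel's theorem, a partner then has $\tilde h_{s+r}\in L^2$ and $\tilde K(r,s)=K(r,s)$. This is a form of Bueckner's operator identity \cite{bueckner,bgj}.

\section{Problem Formulation}
\label{sec:problem}
The AF is constant on the set of \emph{trivial ambiguities}
\begin{equation}
\mathcal T(x)=\{e^{\ii(\phi+\beta t)}x(\pm t-t_0):\ \phi,\beta,t_0\in\R\}.
\end{equation}
We ask when $A_y=A_x$ forces $y\in\mathcal T(x)$.

\subsection{Uniqueness guarantees}
\begin{definition}[Gap-free pulse]
A function $f$ has a \emph{regular edge} of order $m\in\{0,1,2,\dots\}$ if $f(t)=t^mf_0(t)$ on some interval $[0,b]$, where $f_0\in C^\infty[0,b]$ has no zeros. A signal $x\in L^2(\R)$ is a \emph{gap-free pulse} of duration $T$ if, after a translation, $\supp x=[0,T]$ and both $x(t)$ and $x(T-t)$ have regular edges.
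\end{definition}
The two orders may differ, and $b$ may be arbitrarily small. In its interior, the pulse may be discontinuous or unbounded. It may even vanish on a set of positive measure, provided that it does not vanish on an interval.

\begin{theorem}\label{thm:main}
Let $x$ be a gap-free pulse of duration $T$ and let $0\le\tau_0<T/2$. If $y\in L^2(\R)$ satisfies $A_y(\tau,\nu)=A_x(\tau,\nu)$ for all $\tau>\tau_0$ and $\nu\in\R$, then $y\in\mathcal T(x)$.
\end{theorem}
We deduce this from a statement about pairs.

\begin{theorem}\label{thm:pair}
Let $f,g\in L^2(0,L)$ have regular edges and $\supp f=\supp g=[0,L]$. Then every partner $(\tf,\tg)$ with $\tf,\tg\in L^2(0,L)$ is equivalent to $(f,g)$.
\end{theorem}

To see the mechanism, suppose that $f=Pe^k$ and $g=Pe^{-k}$ are smooth, with $P(0)=1$ and $k(0)=0$. Let $K_P$ be the kernel \eqref{eq:K} of the pair $(P,P)$. As $r\to0$, we have $K_P(r,s)\to2P(s)^2$ and
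\begin{equation}
K(r,s)=K_P(r,s)+\tfrac43r^2P(s)^2\big(k'(s)+\ov{k'(0)}\big)^2+o(r^2).
\end{equation}
The data therefore give $P^2$, and they give $k'(s)+\ov{k'(0)}$ up to a sign at each $s$. We must justify such an expansion for a competitor known only to be in $L^2$, show that the sign cannot switch, and then cross the interior, where no expansion is available.

Three lemmata do this. Each assumes the hypotheses of Theorem~\ref{thm:pair}, with $f=t^mf_0$ and $g=t^ng_0$ on $[0,b]$. Multiplying $f,\tf$ by one constant and $g,\tg$ by another, we normalize $f_0(0)=g_0(0)=1$. We decrease $b<L$ whenever necessary.

\begin{lemma}[Regularity]\label{lem:reg}
For some $b>0$, we have $\tf,\tg\in H^1_{\rm loc}(0,b)$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:reg}. \end{IEEEproof}

\begin{lemma}[Uniqueness at the edge]\label{lem:edge}
Some pair equivalent to $(\tf,\tg)$ coincides with $(f,g)$ near $0$.
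\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:edge}. \end{IEEEproof}

\begin{lemma}[Continuation]\label{lem:cont}
Suppose that $(0,a_0)$, with $0<a_0<L$, is the longest initial interval on which $(\tf,\tg)=(f,g)$. Then there are $\lambda\in\ii\R$ and $\eta>0$ such that
\[
f=e^{\lambda t}g\ \text{ on }(0,a_0),\qquad (\tf,\tg)=(e^{\lambda t}g,e^{-\lambda t}f)\ \text{ on }(0,a_0+\eta).
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:cont}. \end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pair}]
By Lemma~\ref{lem:edge}, we may assume that the pairs agree on a maximal interval $(0,a_0)$ with $a_0>0$. If $a_0=L$, we are done. Otherwise Lemma~\ref{lem:cont} shows that the equivalent pair $(e^{\lambda t}\tg,e^{-\lambda t}\tf)$ agrees with $(f,g)$ on a maximal interval $(0,a_1)$ with $a_1>a_0$. If $a_1<L$, a second application gives $f=e^{\lambda t}g$ on $(0,a_1)$, necessarily with the same $\lambda$. Then $(\tf,\tg)=(f,g)$ on $(0,a_1)$, contrary to the choice of $a_0$. Hence $a_1=L$.
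\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We have $y(t)\ov{y(t-\tau)}=0$ for every $\tau>T$. By Fubini's theorem, $\supp y$ has diameter at most $T$, so we may translate it into $[0,T]$. By \eqref{eq:cut}, Theorem~\ref{thm:pair} applies with $L=T-\tau_0$. After replacing $y(t)$ by $y(T-t)$ if necessary,
\[
y=c_1e^{\ii\beta t}x\ \text{ on }(0,L),\qquad y=c_2e^{-\ii\beta T}e^{\ii\beta t}x\ \text{ on }(T-L,T).
\]
These intervals overlap because $L>T/2$. Thus $c_1=c_2e^{-\ii\beta T}$, and $|c_1c_2|=1$ gives $|c_1|=1$.
\end{IEEEproof}

\subsection{Band-limited signals and the FrFT-based AF}
The unitary FrFT $\mathcal F_\alpha$ rotates the AF through the angle $\alpha$ \cite{almeida,jaming14}. The FrFT-based AF of \cite{wavemax} consists of the radial slices $\zeta\mapsto A_x(-\zeta\sin\alpha,\zeta\cos\alpha)$.

\begin{corollary}\label{cor:frft}
Let $x,y\in L^2(\R)$. Each of the following implies $y\in\mathcal T(x)$.
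\begin{enumerate}
\item $A_y=A_x$, and $\mathcal F_\alpha x$ is a gap-free pulse for some $\alpha$. The case $\alpha=\pi/2$ is that of a band-limited signal.
\item $x$ is a gap-free pulse, $y$ is time-limited, and their radial slices agree for a set of angles with an accumulation point in $(0,\pi)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The operator $\mathcal F_\alpha$ commutes with reflection and conjugates time-frequency shifts to time-frequency shifts, up to constant phases. Hence $\mathcal T(\mathcal F_\alpha x)=\mathcal F_\alpha\mathcal T(x)$, and the first claim follows from Theorem~\ref{thm:main}. In the second case, every delay cut of either AF is the restriction of an entire function of $\nu$. For $\tau>0$, the two cuts agree at the points $\nu=-\tau\cot\alpha$, which accumulate. They therefore coincide, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Construction of Coded Pulses}
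\label{sec:alg}
A code $\boldsymbol x=(x_0,\dots,x_{N-1})\in\C^N$ defines the pulse equal to $x_j$ on $[j,j+1)$. If no chip $x_j$ vanishes, the continuation of Lemma~\ref{lem:cont} becomes a finite recursion.

\subsection{Recovery without gaps}
Put $f_j=x_j$, $g_j=x_{N-1-j}$, and $J=\lfloor N/2\rfloor$. For $0\le j\le J$, the function $h_{j+1/2}$ is constant on half chips, with values
\begin{equation}\label{eq:v}
v_{2i}=f_i\ov{g_{j-i}}\quad(0\le i\le j),\qquad v_{2i+1}=f_i\ov{g_{j-1-i}}\quad(0\le i<j).
\end{equation}
Up to a known squared sinc factor, the cut at delay $N-j-\frac12$ is a trigonometric polynomial with coefficients $r_j[\ell]=\sum_iv_i\ov{v_{i+\ell}}$. We take these coefficients as the data. With $X=f_0\ov{g_j}$ and $Y=g_0\ov{f_j}$, we have for $j\ge1$
\begin{align}
\ov{v_\ell}\,X+v_{2j-\ell}\,Y&=r_j[\ell]-\sum_{i=1}^{2j-\ell-1}v_i\ov{v_{i+\ell}},\qquad1\le\ell<2j,\label{eq:lin}\\
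XY&=r_j[2j].\label{eq:quad}
\end{align}
The entries $v_1,\dots,v_{2j-1}$ involve only $f_i,g_i$ with $i<j$.

\begin{algorithm}[H]
\caption{Recovery of a code with nonzero chips}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the coefficients $r_j[\ell]$ for $0\le j\le J$
\State Set $f_0=g_0=r_0[0]^{1/4}$
\For{$j=1:J$}
\If{$f_i=g_i$ for all $i<j$}
\State Find $X+Y$ from \eqref{eq:lin} with $\ell=1$, and then $X,Y$ from \eqref{eq:quad}, in either order
\Else
\State Find $X,Y$ from two independent equations in \eqref{eq:lin}
\EndIf
\State Set $f_j=\ov Y/g_0$ and $g_j=\ov X/f_0$
\EndFor
\State Set $\kappa=f_J/g_{N-1-J}$
\State \textbf{Return:} $|\kappa|^{-1/2}f_j$ for $j\le J$, and $|\kappa|^{-1/2}\kappa\,g_{N-1-j}$ for $J<j<N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For every code with nonzero chips, Algorithm~\ref{alg} returns the code up to a constant phase and reversal. It uses $\mathcal O(N^2)$ exact arithmetic operations and a bounded number of square roots.
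\end{proposition}
\begin{IEEEproof}
The data do not change when $(f,g)$ is replaced by $(c_1f,c_2g)$ with $|c_1c_2|=1$. This permits the initialization. Let $\rho_i=f_i/g_i$. If \eqref{eq:lin} has rank one, then $v_{2j-\ell}=c\,\ov{v_\ell}$ for some $c$ and all $1\le\ell<2j$. By \eqref{eq:v}, odd $\ell$ gives $\rho_{j-1-i}=c\ov{\rho_i}$ for $0\le i<j$, and even $\ell$ gives $\rho_{j-i}=c\ov{\rho_i}$ for $1\le i<j$. Hence $\rho_0=\dots=\rho_{j-1}=1$ and $c=1$.

Thus the system has rank two in Line~7. In Line~5, the two orders correspond to exchanging $f$ and $g$, which reverses the code. By induction, the algorithm computes $f_j=c_1x_j$ and $g_j=c_2x_{N-1-j}$ for the code or its reversal. Then $\kappa=c_1/c_2$ and $|\kappa|=|c_1|^2$, so the output is $(c_1/|c_1|)\boldsymbol x$. Finding two independent rows and their right-hand sides costs $\mathcal O(j)$ operations at step $j$.
\end{IEEEproof}

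\subsection{Complexity analysis with gaps}
For an arbitrary code, the cut at an integer delay $p$ is likewise described by the coefficients
\begin{equation}
\boldsymbol R_{\boldsymbol x}[p,q]=\sum_tx_t\,\ov{x_{t+p}}\,\ov{x_{t+q}}\,x_{t+p+q}.
\end{equation}
This array is equivalent to the discrete AF of \cite{bgj}. If $\boldsymbol R_{\boldsymbol x}[p,0]=0$ for all odd $p$, then one of any two adjacent discrete lag products vanishes. In that case the array also determines the whole continuous AF.

\begin{theorem}\label{thm:hard}
Given $N$ and an array $\boldsymbol R$, it is NP-hard to decide whether $\boldsymbol R=\boldsymbol R_{\boldsymbol x}$ for some $\boldsymbol x\in\C^N$. This holds even if the entries of $25\boldsymbol R$ are Gaussian integers of polynomially bounded modulus and $\boldsymbol R[p,0]=0$ for odd $p$. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps every realizable array of this kind to a vector within $10^{-2}$, in each entry, of some code that realizes it.
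\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:hard}. \end{IEEEproof}

\begin{remark}
After zero padding to length $2N$, the periodic AF carries the same information as $\boldsymbol R_{\boldsymbol x}$, and the discrete Fourier transform exchanges delay and Doppler. The obstruction therefore lies within the time- and band-limited models of \cite{pinilla24,pinilla26}. It is compatible with guarantees for almost all signals, but it rules out extending a polynomial-time convex method to all signals, unless $\mathrm P=\mathrm{NP}$. Earlier hardness results for PR, such as \cite{sahinoglou}, concern other measurements.
\end{remark}

\section{Examples}
\label{sec:ex}
\noindent\textbf{Modulated signals}: Suppose that $[0,T]$ splits into finitely many intervals, on each of which $x$ agrees with a function that is analytic on the closed interval and not identically zero. Then $x$ is gap-free. This includes the LFM and NLFM pulses considered in \cite{wavemax}, all Barker, polyphase, and Costas codes, and their products with Hann, Hamming, or Taylor windows. Corollary~\ref{cor:frft} covers raised-cosine and root-raised-cosine spectra. For a time-limited pulse of this kind, no signal can keep the AF on $|\tau|>\tau_0$, with $\tau_0<T/2$, while changing its main lobe.\vspace{0.5em}

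\noindent\textbf{One gap}: The signals $\boldsymbol 1_{[0,1]}+e^{\ii\phi}\boldsymbol 1_{[2,3]}$ have the same AF for all $\phi$, because their self terms and cross terms occupy disjoint ranges of delay. This known type of example \cite{jaming99,bgj} shows that the support hypothesis cannot be dropped.\vspace{0.5em}

\noindent\textbf{The delay threshold}: Multiply the second half of any gap-free pulse $x$ by $e^{\ii\phi}$. The AF is unchanged for $|\tau|\ge T/2$, but the new pulse lies in $\mathcal T(x)$ for at most two values of $e^{\ii\phi}$. Thus Theorem~\ref{thm:main} fails at $\tau_0=T/2$ for every gap-free pulse.\vspace{0.5em}

\noindent\textbf{Chip-rate sampling}: The codes $(1,2,3,6)$ and $(2,1,6,3)$ have the same array $\boldsymbol R$; examples of this kind appear in \cite{gjp,bgj}. The discrete analogue of Theorem~\ref{thm:main} is therefore false, which explains the half-integer delays in Algorithm~\ref{alg}.

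\section{Summary}
\label{sec:sum}
A time-limited pulse with regular edges can have nontrivial ambiguities only if it has a gap, and the same holds in every fractional Fourier domain. For coded pulses, recovery takes quadratically many arithmetic operations without gaps and is NP-hard with them. The positive results concern exact data, and we make no claim about stability under noise. Edges that are flat, or that vanish to fractional order, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:reg}}
\label{app:reg}
\subsection{Preliminaries to the proof}
For $\chi\in C_c^\infty(0,b)$,
\begin{equation}\label{eq:avg}
\int\chi(a)\tilde h_a(s)\,da=\tf(s)\int\chi(s+t)\ov{\tg(t)}\,dt .
\end{equation}
Every $\tilde h_a$ with $a<b$ is nonzero, so $0\in\supp\tg$. The last integral in \eqref{eq:avg} is smooth in $s$, and it can therefore be made nonzero at any prescribed $s\in[0,b)$. The same holds with $\tf$ and $\tg$ exchanged.

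If $m,n\ge1$, the functions $h_a$, $a\le b$, are bounded in $H^1(\R)$. So are the $\tilde h_a$, which have the same Fourier moduli. The lemma then follows from \eqref{eq:avg}. By symmetry, assume from now on that $m=0$.

Set $\kappa(a)=\int h_a$ and $\tilde\kappa(a)=\int\tilde h_a$. For small $a$, $|\tilde\kappa(a)|=|\kappa(a)|\ne0$. On $0<\xi<1$ define
\[
U_a(\xi)=a\,h_a(a\xi)/\kappa(a),\qquad \tilde U_a(\xi)=a\,\tilde h_a(a\xi)/\tilde\kappa(a),
\]
and let $E_a,\tilde E_a$ be their Fourier transforms. Then $U_a=(1-\xi)^nG_a(\xi)$, where $G$ is smooth on $[0,b]\times[0,1]$ and $G_0=n+1$. Also $E_a(0)=\tilde E_a(0)=1$, and
\begin{equation}\label{eq:flip}
E_a(z)\ov{E_a(\bar z)}=\tilde E_a(z)\ov{\tilde E_a(\bar z)},\qquad z\in\C .
\end{equation}
Since $a\mapsto\tilde h_a$ is continuous in $L^1$, the function $\tilde E_a$ depends continuously on $a>0$, locally uniformly in $z$. We claim that
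\begin{equation}\label{eq:lip}
\|\tilde U_{a'}-\tilde U_a\|_2\le C(a'-a),\qquad0<a<a'\le b .
\end{equation}

\emph{Case $n=0$.} If $|z_j-2\pi j|\le\frac12$ for all $j\in\mathbb Z$, then
\begin{equation}\label{eq:riesz}
\tfrac13\|u\|_2\le\Big(\sum_j|\hat u(z_j)|^2\Big)^{1/2}\le2\|u\|_2,\qquad u\in L^2(0,1).
\end{equation}
Indeed, as in \cite{duffin}, expand $e^{\ii(z_j-2\pi j)\xi}$ in a power series. The sampling operator then differs from the unitary Fourier coefficient map by at most $e^{1/2}-1<\frac23$ in norm.

Integration by parts gives $\ii zE_a(z)=e^{\ii z}-1+\mathcal O(a)$ uniformly on $|\im z|\le1$. By Rouch\'e's theorem, for small $b$ and each $j\ne0$, $E_a$ has exactly one zero $z_j(a)$ in the disc $|z-2\pi j|<\frac12$. Cauchy's estimate gives $|E_a'(z_j)|\ge1/(C|j|)$. The velocity of this zero is $\dot z_j=-\widehat{\partial_aU_a}(z_j)/E_a'(z_j)$, so \eqref{eq:riesz} yields
\begin{equation}\label{eq:speed}
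\sum_{j\ne0}|\dot z_j/j|^2\le C .
\end{equation}
By \eqref{eq:flip}, $\tilde E_a$ has exactly one zero $\tilde z_j(a)\in\{z_j(a),\ov{z_j(a)}\}$ in the same disc. It is continuous in $a$ by Hurwitz's theorem. Consequently,
\[
|\tilde z_j(a')-\tilde z_j(a)|\le\int_a^{a'}|\dot z_j| .
\]
To see this, note that the choice between $z_j$ and $\bar z_j$ is constant if $z_j$ avoids $\R$ on $[a,a']$. Otherwise, apply the triangle inequality through a parameter at which $z_j$ is real.

The function $z\tilde E_a(z)$ has exponential type at most one and is bounded by $C$ on $\R$. By the Phragm\'en--Lindel\"of principle, it is bounded by $Ce^{|\im z|}$. Hence $|\tilde E_a'|\le C/|j|$ on the $j$th disc, and
\[
|(\tilde E_{a'}-\tilde E_a)(\tilde z_j(a))|=|\tilde E_{a'}(\tilde z_j(a))-\tilde E_{a'}(\tilde z_j(a'))|\le\frac C{|j|}\int_a^{a'}|\dot z_j| .
\]
Apply \eqref{eq:riesz} with the nodes $\tilde z_j(a)$ and $\tilde z_0=0$. Minkowski's inequality and \eqref{eq:speed} give \eqref{eq:lip}.

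\emph{Case $n\ge1$.} For $|z|\ge1$, repeated integration by parts gives, uniformly in $a$,
\[
-\ii zE_a(z)=G_a(0)+\mathcal O(|z|^{-1})-e^{\ii z}(\ii z)^{-n}\big(n!\,G_a(1)+\mathcal O(|z|^{-1})\big),
\]
and $|z\,\partial_aE_a(z)|\le C(1+|e^{\ii z}z^{-n}|)$. A zero $z_*$ of large modulus therefore satisfies $\im z_*=-n\log|z_*|+\mathcal O(1)$. On the disc $|z-z_*|\le2$ we have
\[
-\ii zE_a(z)=G_a(0)\big(1-e^{\ii(z-z_*)}\big)+\mathcal O(|z_*|^{-1}).
\]
Thus the large zeros are simple and $1$-separated, and $|\partial_aE_a/E_a'|\le C$ at each of them.

The remaining zeros are close to zeros of $E_0$ when $b$ is small. The identity
\[
-\ii zE_0(z)=(n+1)\Big(1-n\int_0^1(1-\xi)^{n-1}e^{\ii z\xi}d\xi\Big)
\]
and $E_0(0)=1$ show that $E_0$ has no zero with $\im z\ge0$. Its zeros are simple, because $z^{n+1}E_0$ is a multiple of $F(z)=e^{\ii z}-\sum_{p\le n}(\ii z)^p/p!$, and $F'-\ii F=\ii(\ii z)^n/n!$.

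It follows that the zeros of $E_a$ form disjoint $C^1$ curves $z_j(a)$, $0\le a\le b$, with $|\dot z_j|\le C$ and $\im z_j\le-1/C$. Each vertical strip of unit width contains at most $C$ zeros. By \eqref{eq:flip}, $\tilde E_a$ vanishes at exactly one of $z_j(a)$ and $\ov{z_j(a)}$. By continuity, the set $\mathcal J$ of indices of the second kind does not depend on $a\in(0,b]$.

We now use the factorization theorem for the Hardy space of the upper half-plane \cite{koosis} in the following form. If $u\in L^2(0,1)$ and $0\in\supp u$, then, up to a unimodular constant, $\hat u$ is the Blaschke product of its zeros in $\im z>0$ times the outer function determined by $|\hat u|$ on $\R$. We have $0\in\supp\tilde U_a$, because the autocorrelation of $\tilde U_a$ equals that of $U_a$, whose support reaches $\pm1$. Hence
\[
\tilde E_a(z)=E_a(z)\prod_{j\in\mathcal J}\frac{1-z/\ov{z_j(a)}}{1-z/z_j(a)} .
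\]
For real $z$, each factor is unimodular, and the moduli of their derivatives in $a$ sum to at most
\[
\sum_j\frac{2|z||\dot z_j|}{|z_j||z-z_j|}\le C\log(2+|z|).
\]
Also $|E_a|+|\partial_aE_a|\le C/(1+|z|)$ on $\R$. Therefore $|\tilde E_{a'}-\tilde E_a|\le C(a'-a)\log(2+|z|)/(1+|z|)$ on $\R$, and Plancherel's theorem gives \eqref{eq:lip}.

\subsection{Proof of the lemma}
The functions $h_a$, $a\le b$, have uniformly bounded variation. Thus the Fourier transforms of the $\tilde h_a$ are uniformly $\mathcal O(1/(1+|z|))$ on $\R$. Multiplying a function by an element of $C_c^\infty$ preserves this decay. By \eqref{eq:avg} and a partition of unity, the transforms of $\theta\tf$ and $\theta\tg$ have the same decay for every $\theta\in C_c^\infty(-\infty,b)$. Take $\theta=1$ on $[0,b/2]$. The convolution $(\theta\tf)*\ov{\theta\tg}$ then belongs to $H^1(\R)$, and it equals $\tilde\kappa$ on $(0,b/2)$.

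Together with \eqref{eq:lip}, this shows that
\[
\tf(a\xi)\ov{\tg(a(1-\xi))}=a^{-1}\tilde\kappa(a)\tilde U_a(\xi)
\]
has a locally square integrable derivative in $a$. Equivalently, $(s\partial_s+t\partial_t)\big[\tf(s)\ov{\tg(t)}\big]$ is locally square integrable on $\{s,t>0,\ s+t<b/2\}$. Pair it in $t$ with $\chi\in C_c^\infty(0,b/4)$ such that $\int\chi\ov{\tg}=1$. We obtain
\[
s\tf'(s)-\tf(s)\int(t\chi)'\,\ov{\tg}\,dt\ \in\ L^2_{\rm loc}(0,b/4).
\]
Hence $\tf\in H^1_{\rm loc}(0,b/4)$. Pairing in $s$ gives the same conclusion for $\tg$.

\section{Proof of Lemma~\ref{lem:edge}}
\label{app:edge}
\subsection{Preliminaries to the proof}
We have $K=\tilde K$ for $0<r\le s\le b-r$. On $[-1,1]$, put
\[
\mu_r(\zeta)=r^{-m-n}\,\ov{f(r+r\zeta)g(r-r\zeta)},\qquad w(\zeta)=(1+\zeta)^m(1-\zeta)^n,
\]
and define $\tilde\mu_r$ in the same way from $\tf,\tg$. As $r\to0$, $\mu_r\to w$ uniformly. Taking $s=r$ gives $\|\tilde\mu_r\|_2=\|\mu_r\|_2$.

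Let $c$ be a limit point of $\int\tilde\mu_r/\int w$. By Lemma~\ref{lem:reg}, $\tf$ and $\tg$ are continuous on $(0,b)$. Passing to the limit in $K=\tilde K$ gives $c\tf\tg=fg$ there. So $c$ is nonzero and is the only limit point. Multiplying $\tf$ by a unimodular constant, we assume $c>0$. On $(0,b)$ we can then write
\[
f=Pe^k,\qquad g=Pe^{-k},\qquad \tf=c^{-1/2}Pe^{\tk},\qquad \tg=c^{-1/2}Pe^{-\tk},
\]
where $P=t^{(m+n)/2}\sqrt{f_0g_0}$, $k=\frac{m-n}2\log t+\frac12\log(f_0/g_0)$, and $\tk\in H^1_{\rm loc}(0,b)$.

Multiply $K=\tilde K$ by $\chi(s)/P(s)^2$, with $\chi\in C_c^\infty(0,b)$, and integrate in $s$. For small $r$,
\begin{equation}\label{eq:weak}
\int\mu_r(\zeta)\Gamma_k(r\zeta)\,d\zeta=c^{-1}\int\tilde\mu_r(\zeta)\Gamma_{\tk}(r\zeta)\,d\zeta,
\end{equation}
where, for $\ell\in H^1_{\rm loc}(0,b)$,
\begin{align}
\Gamma_\ell(t)&=\int\chi(s)\frac{P(s+t)P(s-t)}{P(s)^2}e^{\ell(s+t)-\ell(s-t)}ds\nonumber\\
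&=\int\chi+2t\int\chi\ell'+t^2\int\big(\chi''\log P+2\chi\ell'^2\big)+o(t^2).\label{eq:gamma}
\end{align}
To obtain \eqref{eq:gamma}, expand the exponential to second order. On $\supp\chi$, the difference $\Delta=\ell(\cdot+t)-\ell(\cdot-t)$ tends to $0$ uniformly, and $\Delta/(2t)\to\ell'$ in $L^2$. Moving the shifts onto $\chi$ gives $\int\chi\Delta=2t\int\chi\ell'+\mathcal O(t^3)$.

\subsection{Proof for unequal orders}
Let $M=\int\zeta w/\int w=(m-n)/(m+n+2)\ne0$, and let $\tilde M$ be a limit point of $\int\zeta\tilde\mu_r/\int\tilde\mu_r$. If $\int\chi=0$, the terms of order $r$ in \eqref{eq:weak} give $M\int\chi k'=\tilde M\int\chi\tk'$. Since $k'$ is not constant, $\tilde M\ne0$. Thus $\tk'=\Lambda k'+B$, where $\Lambda=M/\tilde M$ and $B\in\C$.

It follows that $\tf/t^{\tilde m}$ and $\tg/t^{\tilde n}$ are smooth and zero-free on $[0,b)$, where
\[
\tilde m+\tilde n=m+n,\qquad \tilde m-\tilde n=\Lambda(m-n).
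\]
Both exponents have real part greater than $-\frac12$, because $\tf,\tg\in L^2$. Now $\tilde\mu_r$ converges in $L^1$ to a nonzero multiple of $\ov{(1+\zeta)^{\tilde m}(1-\zeta)^{\tilde n}}$. The beta integral gives $\tilde M=\bar\Lambda M$, so $|\Lambda|=1$.

Fix $a<b$. As $z\to\pm\infty$, $|\hat h_a(z)|$ has exact order $|z|^{-1-\min(m,n)}$, whereas the transform of $\tilde h_a$ is $\mathcal O(|z|^{-1-\min(\re\tilde m,\re\tilde n)})$. Hence $\min(\re\tilde m,\re\tilde n)\le\min(m,n)$, that is, $|\re\Lambda|\ge1$. Therefore $\Lambda=\pm1$.

After exchanging $\tf$ and $\tg$ if necessary and renaming $B$, we have $\tf=c_1e^{Bt}f$ and $\tg=c_2e^{-Bt}g$ on $(0,b)$. The equality $\|\tilde\mu_r\|_2=\|\mu_r\|_2$ becomes
\[
|c_1c_2|^2\int e^{4r\zeta\re B}|\mu_r|^2d\zeta=\int|\mu_r|^2d\zeta .
\]
Letting $r\to0$ gives $|c_1c_2|=1$. The terms of order $r$ then give $\re B\int\zeta w^2=0$. Since $m\ne n$, this forces $\re B=0$, as required.

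\subsection{Proof for equal orders}
Now $w=(1-\zeta^2)^n$, and $k\in C^\infty[0,b]$ with $k(0)=0$.

\emph{Step 1: $c=1$ and $\tilde\mu_r\to w$ in $L^1$.} Let $V_r(\zeta)=r^{-2n}\tilde h_{2r}(r+r\zeta)$. Then $|V_r|=|\tilde\mu_r|$, $\|V_r\|_2\to\|w\|_2$, and $|\hat V_r|\to|\hat w|$ on $\R$. Every weak limit point $V$ in $L^2(-1,1)$ satisfies $|\hat V|=|\hat w|$. It has norm $\|w\|_2$ and is therefore a strong limit point.

The function $\hat w$ is a multiple of $z^{-n-1/2}J_{n+1/2}(z)$, which has only real zeros \cite[\S15.25]{watson}. From $\hat V(z)\ov{\hat V(\bar z)}=\hat w(z)^2$, we see that $\hat V$ has the same zeros with the same multiplicities. By Hadamard's factorization theorem, $V$ is a unimodular multiple of a translate of $w$. Its support forces $|V|=w$. Hence $|\tilde\mu_r|\to w$ in $L^2$.

The relation $c\tf\tg=fg$ gives $|\tilde\mu_r(\zeta)\tilde\mu_r(-\zeta)|=c^{-2}|\mu_r(\zeta)\mu_r(-\zeta)|$. In the limit this yields $c=1$. Therefore $\int(|\tilde\mu_r|-\re\tilde\mu_r)\to0$. The identity $\big|u-|u|\big|^2=2|u|(|u|-\re u)$ and the Cauchy--Schwarz inequality complete the step.

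\emph{Step 2: $\tk$ is Lipschitz.} Suppose that $\int\chi=\int\chi k'=\int\chi\tk'=0$. By Step~1, the terms of order $r^2$ in \eqref{eq:weak} give $\int\chi(\tk'^2-k'^2)=0$. Thus $\tk'^2-k'^2$ is a linear combination of $1$, $k'$, and $\tk'$. Since $k'$ is bounded, so is $\tk'$. Passing to an equivalent pair, we assume $\tk(0)=0$.

\emph{Step 3: $\tk\in C^1[0,b)$.} Define
\begin{align*}
D\ell&=\ell(s+r\zeta)-\ell(s-r\zeta)+\ov{\ell(r+r\zeta)-\ell(r-r\zeta)},\\
W&=r^{-2n}\,\ov{P(r+r\zeta)P(r-r\zeta)}\,P(s+r\zeta)P(s-r\zeta)/P(s)^2 .
\end{align*}
The first function is odd in $\zeta$ and the second is even. So $K=\tilde K$ reads
\begin{equation}\label{eq:cosh}
\int W\big(\cosh Dk-\cosh D\tk\big)\,d\zeta=0 .
\end{equation}
We have $Dk,D\tk=\mathcal O(r)$ and $W\to w$. With $I_2=\int\zeta^2w$, it follows that
\begin{equation}\label{eq:sq}
\int w\Big(\frac{D\tk}{2r}\Big)^2d\zeta=I_2\big(k'(s)+\ov{k'(0)}\big)^2+o(1),
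\end{equation}
locally uniformly in $s\in(0,b)$.

By the Arzel\`a--Ascoli theorem, $\ov{\tk(r+r\zeta)-\tk(r-r\zeta)}/(2r)$ converges uniformly along some sequence $r_j\to0$. Write the limit as $\lambda\zeta+e(\zeta)$, where $\int w\zeta e=0$, and put $p=\tk'+\lambda$. At Lebesgue points of $p$, \eqref{eq:sq} gives $p^2=q$, where
\[
q=\big(k'+\ov{k'(0)}\big)^2-I_2^{-1}\int we^2
\]
is continuous on $[0,b]$. We may then rewrite \eqref{eq:sq} as
\begin{equation}\label{eq:sq2}
\int w\,(S_j^2+2S_je)\,d\zeta=I_2\,q(s)+o(1),\qquad S_j=\frac12\int_{-\zeta}^\zeta p(s+r_jt)\,dt .
\end{equation}

On an open interval where $q\ne0$, fix a continuous square root and write $p=\sigma\sqrt q$, with $\sigma=\pm1$ measurable. Suppose that $\sigma$ is not constant, and take two Lebesgue points at which it has opposite signs. For large $j$, there is a point $s_j$ between them such that $\sigma$ has mean zero on $[s_j-r_j,s_j+r_j]$. Along a subsequence, $s_j\to s_*$ and $\sigma(s_j+r_j\,\cdot)\to\sigma_\infty$ weak-$*$ on bounded intervals. Let $\Sigma(t,\zeta)=\frac12\int_{t-\zeta}^{t+\zeta}\sigma_\infty$. Using \eqref{eq:sq2} at $s=s_j+r_jt$, we find
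\begin{equation}\label{eq:blow}
\int w\,\big(\zeta^2-\Sigma(t,\zeta)^2\big)d\zeta=\frac2{\sqrt{q(s_*)}}\int w\,\Sigma(t,\zeta)e(\zeta)\,d\zeta,\qquad t\in\R .
\end{equation}
The left side is continuous and nonnegative. It is positive at $t=0$, because $\Sigma(0,1)=0$.

Take $0\le\chi\in C_c^\infty(\R)$ equal to $1$ near $0$. Moving the symmetric average onto $\chi$ gives
\[
\int\chi(t/R)\Sigma(t,\zeta)\,dt=\zeta\int\chi(t/R)\sigma_\infty(t)\,dt+\mathcal O(1/R).
\]
Since $\int w\zeta e=0$, the integral of the right side of \eqref{eq:blow} against $\chi(t/R)$ tends to zero as $R\to\infty$. That of the left side does not, which is a contradiction.

So $p$ is a continuous root of $q$ on each component of $\{q\ne0\}$. Since $|p|=|q|^{1/2}$, it has a continuous version on $[0,b)$. This completes the step, and \eqref{eq:sq} now gives
\begin{equation}\label{eq:point}
\big(\tk'(s)+\ov{\tk'(0)}\big)^2=\big(k'(s)+\ov{k'(0)}\big)^2,\qquad0\le s<b .
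\end{equation}

\emph{Step 4: splitting.} Put $k_\pm=(k\pm\tk)/2$ and $p_\pm=k_\pm'+\ov{k_\pm'(0)}$. By \eqref{eq:point}, $p_+p_-=0$. If one of $p_\pm$ vanishes near $0$, then the corresponding $k_\pm$ equals $\ii\beta t$ there, with $\beta$ real. The lemma follows in that case.

Assume that neither vanishes near $0$; we derive a contradiction. By continuity, $p_+(0)=p_-(0)=0$. Thus $k'(0)$ and $\tk'(0)$ are imaginary, and modulating the two pairs makes both zero. Now $k_+'k_-'=0$. The sets $\mathcal O_\pm=\{s\in(0,b):k_\pm'(s)\ne0\}$ are open and disjoint, their union is $\{k'\ne0\}$, and both accumulate at $0$. Equation \eqref{eq:cosh} becomes
\begin{equation}\label{eq:sinh}
\int W\sinh(Dk_+)\sinh(Dk_-)\,d\zeta=0 .
\end{equation}

\emph{Step 5: $k_\pm\in C^\infty[0,b)$.} A zero of $k'$ lies between any point of $\mathcal O_+$ and any point of $\mathcal O_-$. These zeros accumulate at $0$, so $k'$ is flat there. As $|k_\pm'|\le|k'|$, we get $k_\pm(t)=\mathcal O(t^N)$ for every $N$.

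Let $s$ be a zero of $k'$ of finite order, with $k(s+t)-k(s)=\gamma t^j+\mathcal O(t^{j+1})$ and $\gamma\ne0$. Each small one-sided punctured neighborhood of $s$ lies in one of $\mathcal O_\pm$. If the two sides lay in different sets, then
\[
Dk_+\,Dk_-=(-1)^{j+1}\gamma^2(r\zeta)^{2j}+\mathcal O(r^{2j+1}),
\]
which contradicts \eqref{eq:sinh}. Hence $k_+'$ is locally equal to $k'$ or to $0$ outside the closed set $\mathcal Z$ of flat zeros of $k'$. Every derivative of $k'$ is $\mathcal O(\operatorname{dist}(\cdot,\mathcal Z)^2)$. So $k_+$ is smooth across $\mathcal Z$ as well, and $k_-=k-k_+$ is smooth.

\emph{Step 6: a Volterra equation.} Fix $s_0\in\mathcal O_-$. In \eqref{eq:sinh}, take $s=s_0+r$, $\epsilon=2r$, $u=r+r\zeta$, and $v=\epsilon-u$. Then $Dk_\pm=F_\pm(u)-F_\pm(v)$, where
\[
F_\pm(u)=\ov{k_\pm(u)}+k_\pm(s_0+u)-k_\pm(s_0).
\]
We have $F_-'(0)\ne0$. Also $F_+=\ov{k_+}$ near $0$, because $k_+$ is constant near $s_0$. Up to a nonzero factor independent of $u$, the integrand in \eqref{eq:sinh} is
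\[
u^nv^n\,\Omega(u,v)\big(F_+(u)-F_+(v)\big),
\]
where $\Omega$ is smooth and antisymmetric, with gradient $(1,-1)$ at the origin. Put $V(u)=u^nF_+(u)$. By antisymmetry, $\int_0^\epsilon v^n\Omega(u,v)V(u)\,du=0$. Differentiating $n+1$ times in $\epsilon$ gives
\[
n!\,\Omega(\epsilon,0)V(\epsilon)+\int_0^\epsilon\partial_v^{n+1}(v^n\Omega)(u,\epsilon-u)\,V(u)\,du=0 .
\]
Thus $\epsilon|V(\epsilon)|\le(n+\frac32)\int_0^\epsilon|V|$ on some interval $(0,\epsilon_0]$. The number $M=\sup_{0<u\le\epsilon_0}|V(u)|/u^{n+1}$ is finite and satisfies $M\le\frac{n+3/2}{n+2}M$. Hence $k_+=0$ near $0$. This is impossible, because $\mathcal O_+$ accumulates at $0$.

\section{Proof of Lemma~\ref{lem:cont}}
\label{app:cont}
\subsection{Preliminaries to the proof}
Let $\varphi=\ov{\tf-f}$ and $\psi=\ov{\tg-g}$. Both vanish on $(0,a_0)$. Throughout, $a=a_0+\eta$ with $\eta>0$ small, and asymptotic notation refers to $\eta\to0$. For a function $u$ on $(0,a)$, write $u^\sharp(t)=\ov{u(a-t)}$, so that $h_a^\sharp(t)=g(t)\ov{f(a-t)}$.

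Put $S=\tilde h_a+h_a$ and $D=\tilde h_a-h_a$. Equality of the Fourier moduli is the identity $S*D^\sharp+S^\sharp*D=0$. On $(0,a_0)$, the functions $D$ and $D^\sharp$ equal, respectively,
\[
X(s)=f(s)\psi(a-s),\qquad Y(s)=g(s)\varphi(a-s).
\]
Both are supported in $[0,\eta]$. Therefore
\begin{equation}\label{eq:conv}
S*Y+S^\sharp*X=0\quad\text{on }(0,a_0),
\end{equation}
and $(S,S^\sharp)=(2h_a,2h_a^\sharp)$ on $(\eta,a_0)$. Testing \eqref{eq:conv} against $\chi\in C_c^\infty(0,a_0)$ gives, for small $\eta$,
\begin{equation}\label{eq:test}
\int_0^\eta\varphi(a-s)s^ng_0(s)\gamma_1(s)\,ds+\int_0^\eta\psi(a-s)s^mf_0(s)\gamma_2(s)\,ds=0,
\end{equation}
where
\[
\gamma_1(s)=\int\chi(t+s)h_a(t)\,dt,\qquad\gamma_2(s)=\int\chi(t+s)h_a^\sharp(t)\,dt .
\]
The maps $a\mapsto h_a$ and $a\mapsto h_a^\sharp$ are continuous in $L^1$. So $\gamma_1$, $\gamma_2$, and each of their derivatives converge uniformly as $\eta\to0$. This is why no interior smoothness is needed.

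Define the continuous functions
\[
\Phi(\eta)=\int_0^\eta\varphi(a_0+\eta-s)s^nds,\qquad\Psi(\eta)=\int_0^\eta\psi(a_0+\eta-s)s^mds,
\]
and let $M(\eta)=\max_{[0,\eta]}(|\Phi|+|\Psi|)$. By the maximality of $a_0$, we have $M(\eta)>0$ for every $\eta>0$. Consequently, the estimate
\begin{equation}\label{eq:absurd}
|\Phi(\eta)|+|\Psi(\eta)|=o(1)M(\eta)
\end{equation}
is impossible, as one sees by taking the maximum over $[0,\eta]$.

For smooth $\omega$, Taylor's formula for $s^n\omega(s)$ with integral remainder yields
\begin{align}
\int_0^\eta\varphi(a-s)s^n\omega(s)\,ds
&=\omega(0)\Phi(\eta)+\frac1{n!}\int_0^\eta\Phi(\eta-s)(s^n\omega)^{(n+1)}ds\nonumber\\
&=\omega(0)\Phi(\eta)+(n+1)\omega'(0)\int_0^\eta\Phi+\mathcal O(\eta^2)\max_{[0,\eta]}|\Phi| .\label{eq:parts}
\end{align}
The error is uniform over bounded sets of $\omega$ in $C^{n+2}[0,\eta]$. The same formula holds with $\psi,m,\Psi$ in place of $\varphi,n,\Phi$.

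\subsection{Proof of the lemma}
Let $b'=\min(b,a_0)$, and put $\rho=f/g$ on $(0,b')$ and $H=h_{a_0}^\sharp$. Since $f$ and $g$ have full support, neither $h_{a_0}$ nor $H$ vanishes identically on any subinterval of $(0,b')$.

\emph{Step 1: $h_{a_0}=cH$ for some $c\ne0$.} Otherwise these two functions are linearly independent. We can then choose two test functions for which $(\gamma_1(0),\gamma_2(0))$ tends to $(1,0)$ and to $(0,1)$. Equations \eqref{eq:test} and \eqref{eq:parts} give the impossible estimate \eqref{eq:absurd}.

Evaluating $h_{a_0}=cH$ at $t-\eta$, we deduce
\begin{equation}\label{eq:ratio}
h_a(t)=c\,\frac{\rho(t)}{\rho(t-\eta)}\,h_a^\sharp(t),\qquad\eta<t<b' .
\end{equation}
From now on, $\chi\in C_c^\infty(0,b')$. On this space consider the functionals
\[
\Lambda_0\chi=\int\chi H,\qquad\Lambda_1\chi=\int\chi\frac{\rho'}\rho H,\qquad\Lambda_2\chi=\int\chi'H .
\]
By \eqref{eq:ratio}, $\gamma_1=c(\gamma_2+\eta\theta)$ on $[0,\eta]$, where each derivative of $\theta$ is bounded uniformly in $\eta$. Moreover,
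\[
\gamma_2(0)\to\Lambda_0\chi,\qquad\theta(0)\to\Lambda_1\chi,\qquad\gamma_2'(0)\to\Lambda_2\chi .
\]
Fix $\chi_0$ with $\Lambda_0\chi_0=1$. Using it in \eqref{eq:test} gives
\begin{equation}\label{eq:first}
c\,\Phi(\eta)+\Psi(\eta)=\mathcal O(\eta)M(\eta).
\end{equation}

\emph{Step 2: $\rho'/\rho$ is constant.} Suppose not. Then $\Lambda_0$ and $\Lambda_1$ are linearly independent. We choose $\chi_1$ such that
\[
\Lambda_0\chi_1=0,\qquad\Lambda_1\chi_1=1,\qquad\re\kappa<1,\qquad\text{where }d=\Lambda_2\chi_1,\quad\kappa=(m-n)d .
\]
If all three functionals are independent, we can take $d=0$. Otherwise $\Lambda_2=d_0\Lambda_0+d\Lambda_1$, which means $H'=-(d_0+d\rho'/\rho)H$ in distributions. Then $H$ is a nonzero multiple of $e^{-d_0t}\rho^{-d}$ on $(0,b')$, so $|H|$ is comparable to $t^{-\re\kappa}$ near $0$. Since $H$ is integrable, $\re\kappa<1$.

In \eqref{eq:test}, take $\chi=\chi_1-\delta\chi_0$, where $\delta=\delta(\eta)\to0$ is chosen so that $\gamma_2(0)=0$ exactly. Formula \eqref{eq:parts} gives
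\[
c\,\eta\Phi(\eta)+d\int_0^\eta\big(c(n+1)\Phi+(m+1)\Psi\big)=o(\eta)M(\eta).
\]
Put $I(\eta)=\int_0^\eta\Phi$. By \eqref{eq:first}, the last equation becomes
\begin{equation}\label{eq:ode}
\eta I'(\eta)-\kappa I(\eta)=o(\eta)M(\eta).
\end{equation}
Since $I=\mathcal O(\eta)$ and $\re\kappa<1$, we have $\eta^{-\kappa}I\to0$. Integrating $(\eta^{-\kappa}I)'$ from $0$, and using that $M$ is nondecreasing, gives $I=o(\eta)M$. Then \eqref{eq:ode} gives $\Phi=o(1)M$, and \eqref{eq:first} yields \eqref{eq:absurd}. This contradiction proves the step.

It follows that $m=n$ and $\rho=e^{\lambda t}$ on $(0,b')$ for some $\lambda\in\C$.

\emph{Step 3: a convolution equation.} Put $c_a=ce^{\lambda\eta}$. By \eqref{eq:ratio}, $\gamma_1=c_a\gamma_2$. For $0<s<\eta$,
\[
c_aY(s)+X(s)=f(s)\sigma(a-s),\qquad\sigma(t)=ce^{\lambda(t-a_0)}\varphi(t)+\psi(t),
\]
and $\sigma$ does not depend on $a$. Let $\Sigma(\eta)=\int_0^\eta\sigma(a_0+\eta-s)s^nds$. Use $\chi_0$ in \eqref{eq:test}, and apply \eqref{eq:parts} to $\sigma$. This gives $|\Sigma(\eta)|\le C\eta\max_{[0,\eta]}|\Sigma|$. Hence $\sigma=0$ near $a_0$, so $X=-c_aY$ for all $\eta$ below some $\eta_0<\min(b,a_0/3)$. By the maximality of $a_0$, $Y\ne0$. Equation \eqref{eq:conv} now reads
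\[
(S-c_aS^\sharp)*Y=0\quad\text{on }(0,a_0).
\]
Titchmarsh's theorem \cite{titchmarsh} states that if $u,v\in L^1(0,a_0)$ and $u*v=0$ on $(0,a_0)$, then $u=0$ on $(0,\alpha)$ and $v=0$ on $(0,a_0-\alpha)$ for some $\alpha\in[0,a_0]$. As $Y$ is nonzero and supported in $[0,\eta]$,
\begin{equation}\label{eq:sym}
S=c_aS^\sharp\quad\text{on }(0,a_0-\eta).
\end{equation}

\emph{Step 4: conclusion.} Restrict \eqref{eq:sym} to $(\eta,a_0-\eta)$ and let $\eta$ vary. We get
\[
e^{-\lambda s}f(s)\ov{g(t)}=ce^{\lambda(t-a_0)}g(s)\ov{f(t)}
\]
for almost all $(s,t)$ in the open set where $\eta=s+t-a_0\in(0,\eta_0)$ and $\eta<s<a_0-\eta$. Every point of $(0,a_0)$ is the first coordinate of the center of a rectangle in this set. In such a rectangle, fix a typical $t$ with $g(t)\ne0$. This shows that $e^{-\lambda s}f(s)$ is locally a constant multiple of $g(s)$. The constants agree on overlaps because $g$ has full support, and they equal $1$ near $0$. Hence $f=e^{\lambda t}g$ on $(0,a_0)$.

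Substituting into $h_{a_0}=cH$ gives $e^{(\lambda+\bar\lambda)s}=ce^{\bar\lambda a_0}$ on a set of positive measure. So $\lambda\in\ii\R$, $c=e^{\lambda a_0}$, and $c_a=e^{\lambda a}$.

Finally, on $(0,\eta)$ we have both $S=c_aS^\sharp$ and $D=-c_aD^\sharp$. Their sum and difference give $\tilde h_a=c_ah_a^\sharp$ and $h_a=c_a\tilde h_a^\sharp$. Dividing by $f(s)=e^{\lambda s}g(s)\ne0$ yields $\tg=e^{-\lambda t}f$ and $\tf=e^{\lambda t}g$ on $(a_0,a)$. These identities also hold on $(0,a_0)$, which proves the lemma.

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}
\subsection{Preliminaries to the proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{garey}. An instance is a list of distinct three-element sets $\mathcal C$ of variables. An assignment $s_i\in\{\pm1\}$ satisfies it if $\sum_{i\in\mathcal C}s_i=-1$ for every $\mathcal C$.

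We first build the support of the code in the free abelian group with generators $q_i,e_i$ for each variable and $c_{\mathcal C}$ for each clause. Variable $i$ receives the progression $p_{i,j}=q_i+je_i$, $0\le j\le3$. These points and $0$ form the \emph{base cluster}. The \emph{$i$-component} of a group element is its part in the span of $q_i,e_i$.

For each clause, take a walk of twelve steps starting at $c_{\mathcal C}$. It has four rounds, each running through the three variables of $\mathcal C$ in the same order. In the four rounds, variable $i$ contributes the steps
\[
+p_{i,0},\qquad+p_{i,2},\qquad-p_{i,1},\qquad-p_{i,1}.
\]
The walk is closed, and its twelve vertices form the \emph{cluster of $\mathcal C$}. Along it, the $i$-component takes the four values $0,p_{i,0},2p_{i,1},p_{i,1}$, each at three cyclically consecutive vertices. Let $\mathcal S$ be the union of all clusters.

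Put $\omega=(3+4\ii)/5$. Given a satisfying assignment $s$, define unimodular values $z_s$ on $\mathcal S$ as follows. Set
\[
z_s(0)=z_s(p_{i,0})=z_s(p_{i,1})=z_s(c_{\mathcal C})=1,\qquad z_s(p_{i,2})=z_s(p_{i,3})=\omega^{s_i}.
\]
Along a step $\pm p$ of a walk, multiply by $z_s(p)^{\pm1}$. At the last step, multiply by an additional factor $\omega$. The product around the walk is $\omega^{1+\sum_{i\in\mathcal C}s_i}=1$, so this is consistent.

A \emph{quadruple} is an element $(t_1,t_2,t_3,t_4)$ of $\mathcal S^4$ with $t_1+t_4=t_2+t_3$. Its \emph{value} is $z_s(t_1)\ov{z_s(t_2)}\,\ov{z_s(t_3)}z_s(t_4)$.

\begin{lemma}\label{lem:quad}
To each quadruple not contained in a single progression, one can assign in polynomial time a number $\omega^j$, $|j|\le2$, that equals its value for every satisfying assignment.
\end{lemma}
\begin{IEEEproof}
Call a difference $d$ of two points in one cluster \emph{simple} if each of its components is $0$ or some $\pm p_{i,j}$. Let $Z_s(d)$ be the corresponding product of the factors $z_s(p_{i,j})^{\pm1}$. A pair $t,t+d$ in one cluster is of one of three types.
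\begin{enumerate}
\item It consists of distinct points of one progression. Then $d$ is not simple and has one nonzero component.
\item It lies on a walk at cyclic distance $4$, $5$, or $6$. Then $d$ has three nonzero components. At least one is $\pm e_i$ or $\pm2p_{i,1}$, so $d$ is not simple.
\item In all other cases $d$ is simple, and $z_s(t+d)/z_s(t)=Z_s(d)\omega^j$. Here $j=0$, unless the pair lies on a walk and the shorter arc between its points contains the last step. In that event $j=\pm1$, according to the direction.
\end{enumerate}
Compare the coefficients of the $c_{\mathcal C}$ in $t_1+t_4=t_2+t_3$. After possibly exchanging $t_2$ and $t_3$, each of the pairs $t_1,t_2$ and $t_3,t_4$ lies in one cluster. They have the same difference $d$. If $d$ is simple, $Z_s(d)$ cancels from the value and leaves a known power of $\omega$. If the pairs are of the first type, the quadruple lies in one progression.

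If they are of the second type, they lie on the same walk, because the nonzero components of $d$ identify the clause. Each of $\pm e_i$ and $\pm2p_{i,1}$ is the difference of exactly one ordered pair among $0,p_{i,0},2p_{i,1},p_{i,1}$. For a suitable $i$, therefore, $t_1,t_3$ have the same $i$-component, and so do $t_2,t_4$. Both of these pairs are at cyclic distance at most two. Their common difference is simple, and the previous case applies.
\end{IEEEproof}

\subsection{Proof of the theorem}
\emph{The instance.} Let $\sigma$ be the number of points in $\mathcal S$. Choose a homomorphism $\pi$ into $2\mathbb Z$ that is nonzero on every nonzero element $t_1-t_2-t_3+t_4$ with $t_j\in\mathcal S$. Its values can be chosen one generator at a time, since each such element forbids at most one value at the last generator that it involves. Thus values in $[0,2\sigma^4]$ suffice. The map $\pi$ is injective on $\mathcal S$ and creates no new quadruples. The coefficients of each point of $\mathcal S$ have bounded $\ell_1$ norm, so $\pi(\mathcal S)$ has diameter $\mathcal O(\sigma^4)$.

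Translate $\pi(\mathcal S)$ by an even integer into $(M/2,M]$, with largest element $M=\mathcal O(\sigma^4)$, and let $N=M+1$. A satisfying assignment defines a code $\boldsymbol x^s$ with the values $z_s$ at these positions, the value $2\sigma$ at position $0$, and zeros elsewhere. The large chip acts as a reference impulse, a device used for Fourier PR in \cite{huang}.

The array $\boldsymbol R_{\boldsymbol x^s}$ does not depend on $s$. Indeed, entries with $p=0$ or $q=0$ involve only moduli. The other entries do not involve position $0$, so they are sums of values of quadruples. Quadruples within a progression contribute the array of the sequence $(1,1,\omega^{s_i},\omega^{s_i})$. This is the same for both signs, because the two sequences differ by a reversal and a constant phase. All remaining quadruples are covered by Lemma~\ref{lem:quad}.

These rules define an array $\boldsymbol R$ in polynomial time, whether or not the instance is satisfiable. It has the properties listed in the theorem, and it is realizable if the instance is satisfiable.

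\emph{Moduli of a solution.} Conversely, suppose that $\boldsymbol R_{\boldsymbol y}=\boldsymbol R$, and put $u_t=|y_t|^2$ and $Q=4\sigma^2$. The entries $\boldsymbol R[p,0]$ prescribe the autocorrelation of $u$. In particular,
\[
\sum_tu_t=Q+\sigma,\qquad\sum_tu_t^2=Q^2+\sigma,\qquad u_0u_M=Q .
\]
The largest entry is at least $(Q^2+\sigma)/(Q+\sigma)\ge Q-\sigma$, so the others sum to at most $2\sigma$. It must occur at an end, since otherwise $u_0u_M\le\sigma^2$. Reversing $\boldsymbol y$ if necessary, we take it to be $u_0$.

The polynomial $\sum_tu_t\xi^t$ then has no zero in the closed unit disc. The same is true of the polynomial formed from the intended squared moduli. The two have equal modulus on the unit circle and are positive at $0$, so they coincide. Thus $\boldsymbol y$ has the intended support, and it defines a unimodular function $z$ on $\mathcal S$.

\emph{Phases of a solution.} The difference $e_i$ occurs only within progression $i$. The entry $\boldsymbol R[\pi(e_i),\pi(e_i)]$ therefore says that
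\[
\frac{z(p_{i,0})z(p_{i,2})}{z(p_{i,1})^2}+\frac{z(p_{i,1})z(p_{i,3})}{z(p_{i,2})^2}=\omega+\bar\omega .
\]
Both terms are unimodular. Hence the first is $\omega^{s_i}$ for some $s_i\in\{\pm1\}$.

A step of a walk joins points $t$ and $t+p$, where $p=p_{i,j}$, and gives the quadruple $(0,p,t,t+p)$. No other quadruple has $t_2-t_1=p$ and $t_3-t_1=t$. Indeed, these conditions put $t_1$ and $t_2$ in the base cluster, and comparing the sums of their $q$-coefficients forces $t_1=0$. So $\boldsymbol R$ prescribes the value of this single quadruple. It says that $z$ is multiplied along the step $\pm p$ by $(z(p)/z(0))^{\pm1}$, with an additional factor $\omega$ at the last step.

Multiplying around the walk gives $\omega^{1+\sum_{i\in\mathcal C}s_i}=1$. The exponent belongs to $\{-2,0,2,4\}$, and $\omega^4\ne1$. So the exponent is zero, and $s$ satisfies the instance. This proves the first assertion.

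\emph{Approximate recovery.} A vector within $10^{-2}$ of $\boldsymbol y$ in each entry reveals the end at which the large chip lies. It also gives $z(p_{i,0})\ov{z(p_{i,1})}^{\,2}z(p_{i,2})$ with error less than $0.05$. The imaginary part of this number is $4s_i/5$, so $s$ can be read off. Running a polynomial-time recovery algorithm on $\boldsymbol R$ for its allotted time, and testing the resulting assignment, would therefore decide the instance. This proves the second assertion.

\end{document}
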